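# Sharp sampling limits for Fourier-feature neural tangent kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier dictionary can change the learning rate of a mode by a large factor. We determine how much it can change the accuracy of reconstruction from samples. The setting is noiseless kernel-regime training on the $d$-dimensional torus, from zero output, by interpolation, ridge regression, or gradient flow. The dictionary may have any size and amplitudes, and both it and the $n$ sample points may be tuned to a finite symmetric set $S$ of nonzero target frequencies. For rectified linear unit (ReLU) neural tangent kernels (NTKs) with at least three layers, or with zero-initialized trainable biases, the best worst-case relative $L^2$ error has order
$$\min\Big\{1,\ \frac{|S|}{n\sqrt{T_n(S)}}\Big\}.$$
Here $T_n(S)$ is the first time at which the walk with uniform steps in $S$ gives probability at most one half to every set of $n$ points. The constants depend only on the architecture. For a cube of sufficiently large bandwidth $K$ in fixed dimension, the order is $\min\{1,(K^d/n)^{1+1/d}\}$. This band law also holds for the two-layer bias-free NTK, and one fixed dictionary of $d+1$ low frequencies attains it. For nonconstant profiles with finite derivative at one, the obstruction disappears: if a constant feature is allowed, $|S|+1$ samples give arbitrarily small error.

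**Keywords:** Fourier features, Neural tangent kernels, Aliasing, Sampling, Lower bounds, Dictionary design

## 1 Introduction

Coordinate networks are fitted to samples of a signal and then evaluated between them. A Fourier embedding makes their NTK stationary and lets the user shape its spectrum [1]. Zhang and Jiang [2] computed that spectrum for a fixed integer dictionary. If $\mu$ is the uniform law on the signed dictionary entries and $\Psi$ is the kernel profile, the eigenvalues are
$$\lambda_m=\sum_{\ell\ge0}a_\ell\,\mu^{*\ell}(m),\qquad \Psi(u)=\sum_{\ell\ge0}a_\ell u^\ell. \tag{1}$$
They used this identity to bound grid aliasing from above and to select dictionaries that lower the off-grid error at a fixed budget and training time.

How far can selection lower the error when the budget, the training time, and the sample locations are all free? Consider signals of bandwidth $K$ on the circle. Trigonometric interpolation recovers them exactly from $2K+1$ samples, whereas piecewise linear interpolation has relative error of order $(K/n)^2$. One might expect a ReLU network supplied with the right frequencies to approach the first method. In the kernel regime, for large $K$, no dictionary improves on the order of the second.

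The cause is the slow decay $a_\ell\asymp\ell^{-3/2}$ of the active ReLU coefficients. A dictionary that gives mass to the target modes also gives mass to their long sums, and $n$ samples cannot separate the targets from those sums. The difficulty is to prove this without any regularity of the dictionary or the sample set.

The argument has three stages. First, we extend the aliasing sum of [2] to arbitrary sample points and prove a convolution inequality for it. Second, we combine that inequality with a decomposition of the walk in Equation (1). For profiles with power-law coefficients, this gives the optimal error for every finite symmetric set of nonzero target frequencies. Third, we treat frequency bands, including the two-layer network of [2], and identify the coefficient decay at which the obstruction ends.

## 2 Related work

### 2.1 Fourier features and aliasing

Tancik et al. [1] tune the composed kernel to improve reconstruction. Yüce et al. [3] exhibit aliasing in implicit neural representations, and Lin et al. [4] choose sampling rates from the frequency response of a positionally encoded network. Najaf and Ongie [5] study recovery of network-generated images from low-pass Fourier coefficients. The closest statement to ours is Theorem 2 of Zhang and Jiang [2], an upper bound on aliasing for a given dictionary on a uniform grid. Our lower bounds hold simultaneously for all dictionaries and sample sets. For deep ReLU profiles we use the coefficient estimate of Chen and Xu [6].

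### 2.2 Lower bounds for kernel methods

Saturation theorems limit the convergence order of interpolation with a fixed kernel [7]. Here the kernel ranges over an infinite-dimensional family and may change with $n$.

Convolution squares enter quadrature lower bounds through Vybíral's variant of the Schur product theorem [8, 9]. Krieg and Vybíral [10] bound the error of estimating the zero Fourier mode when the spectrum is a sum of convolution squares or a decreasing function of a norm. Lemma 6 is inspired by their method. It treats arbitrary weighted families of modes and isolates the aliased mass, and its proof is a dimension count.

### 2.3 Optimal sampling and concentration

Our general upper bound combines the sampling theorem of Dolbeault, Krieg, and Ullrich [11] with the classical error-doubling argument [12]. The walk estimates use Kesten's concentration inequality [13] and an elementary maximal inequality modeled on Stein's [14]. Comparison with a Green function, used in Appendix A.3, is a standard device of potential theory.

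## 3 Aliasing and optimal reconstruction

### 3.1 Step laws, profiles, and training rules

Give $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ normalized Haar measure, and put $\varphi_m(\theta)=e^{im^\mathsf T\theta}$. Measures on $\mathbb Z^d$ are finite and nonnegative. We write $|\nu|$ for total mass, $\check\nu$ for reflection, and $U_A$ for the uniform law on $A$.

A *step law* is any symmetric probability measure $\mu$ on $\mathbb Z^d$. It defines the kernel
$$\kappa(\theta-\theta')=\Psi\Big(\sum_m\mu(m)\varphi_m(\theta-\theta')\Big).$$
This includes the dictionaries of [2], unequal amplitudes, a constant feature, and infinite dictionaries. By Herglotz's theorem, it includes every continuous real unit-norm encoding with translation-invariant inner products. Put $p_\ell=\mu^{*\ell}$. Expanding $\Psi$ gives the spectrum $\lambda=\sum a_\ell p_\ell$, exactly as in [2].

**Assumption 1 (Power-law profile)** For some $0<\alpha<1$ and $0<b_-\le b_+$,
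$$b_-(1+\ell)^{-1-\alpha}\le a_\ell\le b_+(1+\ell)^{-1-\alpha}\qquad(\ell\ge0).$$

Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $\alpha,b_-,b_+$.

Let $X=\{x_i\}$ be a nonempty set of at most $n$ points, with Gram matrix $\mathbf K$. A *training rule* is a map
$$\mathcal Rf=\sum_i\big(\phi(\mathbf K)f|_X\big)_i\,\kappa(\cdot-x_i),\qquad 0\le s\phi(s)\le1\ \text{ for every eigenvalue } s \text{ of }\mathbf K. \tag{2}$$
Examples are minimum-norm interpolation, ridge regression, gradient flow from zero stopped at any time, and the zero predictor.

A *target set* is a finite nonempty set $S=-S\subset\mathbb Z^d\setminus\{0\}$. Define
$$\mathcal E_n(S)=\inf_{\mu,\,X,\,\mathcal R}\ \ \sup_{0\ne f\in\operatorname{span}\{\varphi_m:\,m\in S\}}\frac{\|f-\mathcal Rf\|_2}{\|f\|_2}.$$
Since $\mathcal R$ commutes with conjugation, real targets give the same supremum.

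### 3.2 Aliasing at arbitrary points

**Definition 1 (Aliased mass)** Let $\mathcal U$ be the space of sequences $u(j)=\sum_{x\in X}w_xe^{-ij^\mathsf Tx}$ with $w_x\in\mathbb C$. For a measure $\nu$, put
$$D_\nu(m)=\inf\Big\{\sum_{j\ne m}\nu(j)|u(j)|^2:\ u\in\mathcal U,\ u(m)=1\Big\}.$$
The *aliasing ratio* is $\varepsilon_m=D_\lambda(m)/\lambda_m$, with $\varepsilon_m=\infty$ if $\lambda_m=0$.

On the uniform $N^d$ grid, $\mathcal U$ consists of the $N$-periodic sequences. In that case $D_\lambda(m)=\sum_{j\ne0}\lambda_{m+Nj}$, which is the quantity bounded above in Equation (9) of [2].

**Proposition 1 (Aliasing forces error)** *For any profile with nonnegative summable coefficients and any training rule,*
$$\|\varphi_m-\mathcal R\varphi_m\|_2\ge1-\frac1{1+\varepsilon_m}.$$

*Proof:* Appendix A.1.

### 3.3 The optimal error for every target set

**Definition 2 (Escape time)** Let $Q_n(\nu)=\max_{|H|\le n}\nu(H)$, and put
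$$T_n(\mu)=\inf\{\ell\ge1:Q_n(\mu^{*\ell})\le\tfrac12\},\qquad T_n(S)=T_n(U_S).$$

**Theorem 2 (Optimal reconstruction)** *Under Assumption 1, for all $d,n\ge1$ and every target set $S$,*
$$\boxed{\ \mathcal E_n(S)\asymp\min\Big\{1,\ \frac{|S|}{n\,T_n(S)^\alpha}\Big\}.\ } \tag{3}$$
*More precisely, every step law and every set of at most $n$ points satisfy*
$$\max_{m\in S}\varepsilon_m\ge\frac{c\,|S|}{n\,T_n(S)^\alpha}. \tag{4}$$
*The upper bound is attained with $\mu=U_S$, by interpolation at suitable points or, when the bound is of order one, by the zero predictor.*

*Proof idea.* Suppose almost all target eigenvalues exceed $\sigma/|S|$. In about $\tau=\sigma^{-1/\alpha}$ steps, the dictionary walk can simulate one uniform step in $S$. After $\tau T_n(S)$ steps, it is too spread out for $n$ samples to resolve. These orders carry mass about $\sigma T_n(S)^{-\alpha}$, and a fraction $1/n$ of it is aliased onto a typical target mode. *Proof:* Appendix B.

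The right side of Equation (3) involves only the additive structure of $S$. For $S=\{\pm1\}$ and $\alpha=1/2$, the escape time has order $n^2$ and the error has order $n^{-2}$. For $S=\{\pm e_1,\dots,\pm e_d\}$, six steps have atoms of size $O(d^{-3})$, so the error has order $d/n$ when $2d\le n\le d^2$.

The theorem also limits the value of search. Once the budget permits inserting every target frequency with equal amplitude, no other dictionary improves the optimal worst-case error by more than a constant factor.

## 4 ReLU networks and band-limited targets

### 4.1 Depth, biases, and parity

In the parameterization of [6], a fully connected ReLU NTK satisfies Assumption 1 with $\alpha=1/2$ if it has at least three layers or has zero-initialized trainable biases. Appendix C.1 verifies this. The constants depend on the depth and the bias scale.

The two-layer bias-free profile of [2] is
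$$\Psi_R(u)=\frac{\sqrt{1-u^2}+2u(\pi-\arccos u)}{\pi}=u+\Psi_e(u^2). \tag{5}$$
By Equation (13) of [2], $\Psi_e$ satisfies Assumption 1 with $\alpha=1/2$. The profile $\Psi_R$ does not, and Equation (3) fails for it on some sets. To see this, let $S$ be the odd integers in $[-K,K]$, take $\mu=U_S$, and use a grid of even size $N>2K$. Every alias of a target is odd and lies outside $S$. Its eigenvalue is zero, so interpolation is exact. The next theorem shows that a full band has no such exception.

### 4.2 The optimal error on a band

Let $S_K=\{m\in\mathbb Z^d:0<\|m\|_\infty\le K\}$, with $K$ an integer.

**Theorem 3 (Band-limited targets)** *Let $\Psi$ satisfy Assumption 1, or let $\Psi=\Psi_R$ and $\alpha=1/2$. For $K\ge K_0(d)$ and all $n\ge1$,*
$$\mathcal E_n(S_K)\asymp\min\big\{1,\ (K^d/n)^{1+2\alpha/d}\big\},$$
*with constants depending on $d$ and $\Psi$. For $n=N^d$ with $N\ge4K$, this order is attained by grid interpolation with the dictionary $B_0=(e_1,\dots,e_d,2e_1)$.*

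*Proof:* Appendix C.2.

For these ReLU networks, a small relative error $\epsilon$ therefore requires $n\asymp K^d\epsilon^{-d/(d+1)}$ samples. No dictionary removes the factor $\epsilon^{-d/(d+1)}$ above the Nyquist count. The dictionary $B_0$ that attains it does not depend on $K$.

### 4.3 The number of recoverable modes

**Corollary 4 (Mode count)** *Fix a step law, at most $n$ points, a training rule, and $0<\epsilon\le1/2$. Under Assumption 1, at most $Cn\epsilon^{1/(1+2\alpha)}$ nonzero modes satisfy $\|\varphi_m-\mathcal R\varphi_m\|_2\le\epsilon$. For $\Psi_R$, at most $Cn\sqrt\epsilon$ nonzero modes outside $\operatorname{supp}\mu$ do so. The constants do not depend on $d$.*

*Proof:* Appendix C.3.

Theorem 3 with $d=1$ shows that both exponents are sharp.

## 5 The role of the endpoint

Zhang and Jiang [2] observe that $\Psi_R'(1)=\infty$, which makes the spectral second moment diverge. The same divergence is necessary for the sampling obstruction.

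**Proposition 5 (Smoother profiles)** *Let $a_\ell\ge0$. Suppose that $0<\sum\ell a_\ell<\infty$, or that $a_\ell\asymp(1+\ell)^{-2}$. Then $\mathcal E_{|S|+1}(S)=0$ for every target set. The infimum is approached by interpolation with $\mu=(1-\eta)\delta_0+\eta U_S$ as $\eta\downarrow0$.*

*Proof:* Appendix C.4.

A dominant constant feature makes these kernels nearly linear in the remaining features. Thus $\alpha<1$ is exactly the range of power laws for which Theorem 2 holds.

## 6 Discussion and conclusion

The allocation formula gives a dictionary considerable control over individual learning rates. It gives much less control over worst-case reconstruction accuracy. For power-law profiles, one escape time determines the optimum over all stationary encodings and sample sets. On large bands, a fixed low-frequency dictionary is optimal up to a constant.

These statements concern infinite-width kernels, zero initial output, noiseless samples, and the rules in Equation (2). They do not cover feature learning, nonstationary encodings, negative ridge penalties, or filtering of the trained output. The constants are not optimized, and the sample points in the general upper bound come from an existence theorem. For the two-layer bias-free network we have determined the optimum on large bands, but not on every target set.

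## Appendix A Proofs of the aliasing inequalities

### A.1 Projection and reconstruction error

For a measure $\nu$, let $h_\nu(m)$ be the $m$th diagonal entry of the orthogonal projection of $\ell^2(\mathbb Z^d)$ onto $\sqrt\nu\,\mathcal U$. This space has dimension at most $n$. A diagonal entry is the largest squared $m$th coordinate of a unit vector in the space. Hence
$$\sum_mh_\nu(m)\le n,\qquad h_\nu(m)=\frac{\nu(m)}{\nu(m)+D_\nu(m)}\quad\text{if }\nu(m)>0, \tag{6}$$
and $h_\nu(m)=0$ if $\nu(m)=0$.

*Proof of Proposition 1* Define $\Phi:\ell^2(\mathbb Z^d)\to\mathbb C^X$ by $\Phi_{xj}=\sqrt{\lambda_j}\varphi_j(x)$. Then $\mathbf K=\Phi\Phi^*$, and the range of $\Phi^*$ is $\sqrt\lambda\,\mathcal U$. The $m$th Fourier coefficient of $\mathcal R\varphi_m$ is $(\Phi^*\phi(\Phi\Phi^*)\Phi)_{mm}$. By the singular value decomposition and Equation (2), this operator lies between zero and the projection onto the range of $\Phi^*$. The coefficient therefore lies in $[0,h_\lambda(m)]$, and $h_\lambda(m)=1/(1+\varepsilon_m)$. □

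### A.2 A convolution inequality

Terms with zero numerator are omitted from sums. We repeatedly use $Q_n(\nu*q)\le Q_n(\nu)|q|$.

**Lemma 6 (Convolution inequality)** *Let $V$ and $\lambda$ be measures, and let $p$ be a probability measure with $Q_{2n}(p)\le1/2$. If $V*p*\check p\le\lambda$, then*
$$\sum_m\frac{V(m)}{D_\lambda(m)}\le8n.$$

*Proof* Put $\nu=V*p$ and $H=\{j:h_\nu(j)\ge1/2\}$. Equation (6) gives $|H|\le2n$ and
$$\sum_{j\notin H}\frac{\nu(j)}{D_\nu(j)}=\sum_{j\notin H}\frac{h_\nu(j)}{1-h_\nu(j)}\le2n. \tag{7}$$

The space $\mathcal U$ is invariant under translations of $\mathbb Z^d$. If $u\in\mathcal U$ and $u(m)=1$, testing with $u(\cdot-a)$ gives
$$D_\nu(m+a)\le\sum_{j\ne m}\nu(j+a)|u(j)|^2.$$
Average over $a$ with law $p$, use $\nu*\check p\le\lambda$, and minimize over $u$. This yields
$$\sum_ap(a)D_\nu(m+a)\le D_\lambda(m).$$

Now let $V(m)>0$. The set $\{a:m+a\notin H\}$ has $p$-mass at least $1/2$, so Cauchy–Schwarz gives
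$$\frac14\le D_\lambda(m)\sum_{a:\,m+a\notin H}\frac{p(a)}{D_\nu(m+a)}.$$
The last sum is finite by Equation (7), so $D_\lambda(m)>0$. Multiply by $V(m)/D_\lambda(m)$, sum over $m$, and apply Equation (7). □

### A.3 Extracting convolutions from the walk

For $t\ge1$, put
$$z=\frac t{1+t},\qquad G_t=(1-z)\sum_{\ell\ge0}z^\ell p_\ell.$$
This is a symmetric probability measure, and $z^\ell\ge e^{-\ell/t}\ge1-\ell/t$. Call a measure $\xi$ *$t$-admissible* if $\xi*G_t\le G_t$. Such measures have mass at most one. They include every $z^\ell p_\ell$ and are closed under convolution and countable mixtures.

The coefficient of $p_\ell$ in $G_t*G_t$ is $(1-z)^2(\ell+1)z^\ell$. Since $z\le e^{-1/(2t)}$, it is at most $Ct^\alpha(\ell+1)^{-1-\alpha}$. Assumption 1 therefore gives
$$G_t*G_t\le Ct^\alpha\lambda. \tag{8}$$

**Lemma 7 (Extraction)** *Suppose Assumption 1 holds and $Q_{2n}(G_t)\le1/2$. Let $\xi$ be $t$-admissible with $|\xi|\ge1-\eta$, where $0<\eta\le1/4$. Suppose $\xi\ge b(\delta_0+W)*q$ for a measure $W$, a probability measure $q$, and $0<b\le1$. Then every $Y\subset\mathbb Z^d$ satisfies*
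$$\sum_{m\in Y}\frac{W(m)}{D_\lambda(m)}\le Cb^{-2}\,n\,t^\alpha\big(\eta+W(Y)\big).$$

*Proof* Set
$$V=\frac{b\eta}{\eta+W(Y)}\,W\mathbf 1_Y,\qquad \xi_0=\xi-V*q,\qquad J=\lceil1/\eta\rceil,\qquad p=q*\xi_0^{*(J-1)}*G_t.$$
We have $\xi_0\ge0$ and $|\xi_0|\ge1-2\eta$, so $|p|\ge(1-2\eta)^{1/\eta}\ge1/16$. Also $Q_{2n}(p/|p|)\le Q_{2n}(G_t)\le1/2$.

Keeping one term of the binomial expansion of $\xi^{*J}$ gives $JV*p\le\xi^{*J}*G_t\le G_t$. Since $bq\le\xi$ and $\xi_0\le\xi$, we also have $bp\le G_t$, and hence $b\check p\le G_t$. By Equation (8),
$$bJ\,V*p*\check p\le Ct^\alpha\lambda.$$
Apply Lemma 6 to $p/|p|$, and use $J\eta\ge1$. □

## Appendix B Proof of the optimal error law

### B.1 Concentration and escape times

We use the following case of Kesten's inequality [13]. If probability measures $\beta_1,\dots,\beta_j$ on $\mathbb Z^d$ have all atoms at most $v\le1/2$, then
$$\|\beta_1*\cdots*\beta_j\|_\infty\le Cv/\sqrt j, \tag{9}$$
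with an absolute constant. It follows from the real-valued statement by embedding $\mathbb Z^d$ additively in $\mathbb R$ and letting the interval length tend to zero. In particular, every target set satisfies
$$T_n(S)\le C\max\{1,n/|S|\}^2. \tag{10}$$

Suppose a measure $\nu$ has mass at least $\gamma>0$ outside every set of $n$ points. Cap its atoms at the size of the $(n+1)$st largest and normalize. The resulting probability measure $\beta$ has atoms at most $1/(n+1)$, so
$$\nu\ge\gamma\beta,\qquad\|\beta^{*j}\|_\infty\le\frac C{n\sqrt j}\quad(j\ge1). \tag{11}$$

**Lemma 8 (Splitting)** *If $Q_n(p_\tau)\le1/2$, then $p_\tau=(\rho+\beta)/2$ for probability measures $\rho,\beta$ such that, pointwise,*
$$0\le p_{j\tau+u}-(\rho/2)^{*j}*p_u\le\frac C{n\sqrt j}\qquad(j\ge1,\ u\ge0).$$
*Consequently, for each integer $h\ge1$ and each $\eta>0$, we have $Q_{hn}(p_\ell)\le\eta$ whenever $\ell\ge C(h,\eta)T_n(\mu)$.*

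*Proof* Apply Equation (11) with $\gamma=1/2$, and expand $2^{-j}(\rho+\beta)^{*j}$. A product with $i\ge1$ factors $\beta$ has atoms at most $C/(n\sqrt i)$. The binomial average of $i^{-1/2}\mathbf 1_{i\ge1}$ is $O(j^{-1/2})$. For the consequence, take $\tau=T_n(\mu)$ and note that $Q_{hn}(p_{j\tau})\le2^{-j}+Ch/\sqrt j$. □

**Lemma 9 (A heavy spectral tail forces escape)** *Under Assumption 1, if $\lambda$ has mass at least $\sigma>0$ outside every set of $n$ points, then $T_n(\mu)\le C\sigma^{-1/\alpha}$.*

*Proof* Since $\sigma\le\Psi(1)$, we can choose $1\le L\le C\sigma^{-1/\alpha}$ with $\sum_{\ell>L}a_\ell\le\sigma/2$. Let $Z=\sum_{\ell\le L}\ell Z_\ell$, where the $Z_\ell$ are independent Poisson variables with means $sa_\ell/\sigma$. Then
$$\mathbb EZ\le CsL^{1-\alpha}/\sigma\le Cs\sigma^{-1/\alpha}.$$
The law $\nu=\mathbb E\,p_Z$ is compound Poisson with jump measure $(s/\sigma)\sum_{\ell\le L}a_\ell p_\ell$. This jump measure dominates $s\beta/2$ for some $\beta$ as in Equation (11). A large absolute constant $s$ therefore gives
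$$Q_{256n}(\nu)\le e^{-s/2}+C/\sqrt s<1/8. \tag{12}$$

Put $u=\lceil2\mathbb EZ\rceil+1$, and suppose $T_n(\mu)>2u$. Choose $|H|\le n$ with $p_{2u}(H)>1/2$. Let $P$ be convolution by $\mu$, a self-adjoint contraction on $\ell^2$. The spectral theorem gives $\|P^j-P^{j+2}\|\le2/(j+2)$. Telescoping along even and odd indices shows that $F=\max_{u\le j\le2u}P^j\mathbf 1_H$ satisfies
$$\|F\|_2\le\Big(2+\sum_{j=u}^{2u-2}\frac2{j+2}\Big)\sqrt n\le4\sqrt n.$$
Thus $H'=\{F\ge1/4\}$ has at most $256n$ points. For $\ell\le u$,
$$\tfrac12<p_{2u}(H)=\sum_xp_\ell(x)\,P^{2u-\ell}\mathbf 1_H(x)\le p_\ell(H')+\tfrac14.$$
Since $\Pr(Z\le u)\ge1/2$, we obtain $\nu(H')\ge1/8$. This contradicts Equation (12), so $T_n(\mu)\le2u$. □

### B.2 The lower bound

*Proof of Equation (4)* We may assume $\lambda_m>0$ on $S$. Put $k=|S|$, an even number. Let $r$ be the least integer with $Q_{2n}(U_S^{*r})\le1/16$. Lemma 8 gives $r\le CT_n(S)$.

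**Step 1: choose the test modes.** Let $I$ consist of $\lceil k/(16r)\rceil$ modes of $S$ with the smallest eigenvalues. Put
$$\vartheta=|I|/k\ge\frac1{16r},\qquad\lambda_*=\max_{m\in I}\lambda_m,\qquad\sigma=k\lambda_*.$$
Fewer than $k/(16r)$ modes of $S$ have eigenvalue below $\lambda_*$. We will prove
$$\sum_{m\in I}\frac{\lambda_m}{D_\lambda(m)}\le Cnr^\alpha\vartheta. \tag{13}$$
Dividing by $|I|=\vartheta k$ then gives Equation (4).

**Step 2: split the spectrum.** The measure $\lambda$ has mass at least $\sigma/4$ outside every set of $k/2$ points. In particular $\sigma\le4\Psi(1)$. Set $\tau=\lceil C_1\sigma^{-1/\alpha}\rceil$. For large $C_1$, Lemma 9 gives $Q_{k/2}(p_\tau)\le1/2$. Take $\rho,\beta$ from Lemma 8, with $k/2$ in place of $n$.

For $\ell=j\tau+u$ with $0\le u<\tau$, define
$$p'_\ell=\mathbf 1_{j<r}\,(\rho/2)^{*j}*p_u,\qquad p''_\ell=p_\ell-p'_\ell,$$
and put $\lambda'=\sum a_\ell p'_\ell$ and $\lambda''=\sum a_\ell p''_\ell$. We have $p''_\ell=0$ for $\ell<\tau$. For $j\ge r$ we have $2^{-j}\le C/(r\sqrt j)$. Lemma 8 therefore gives, for every finite $Y$,
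$$p''_\ell(Y)\le C\sqrt{\tau/\ell}\,\Big(\frac{|Y|}k+\frac1r\Big)\qquad(\ell\ge\tau). \tag{14}$$

Take $Y=\{m\in S:\lambda''_m>\lambda_*/2\}$ and sum over $\ell$. This yields
$$\frac\sigma2\,\frac{|Y|}k\le\lambda''(Y)\le CC_1^{-\alpha}\sigma\Big(\frac{|Y|}k+\frac1r\Big),$$
where $C$ does not depend on $C_1$. Fix $C_1$ so large that $|Y|\le k/(16r)$. From now on $\tau^{-\alpha}\asymp\sigma$.

The set $A=\{m\in S:\lambda'_m\ge\lambda_*/2\}$ omits at most $k/(8r)$ modes of $S$. The total variation distance between $U_A^{*r}$ and $U_S^{*r}$ is thus at most $1/8$, and
$$Q_{2n}(U_A^{*r})\le3/16. \tag{15}$$
Define $W=\sigma^{-1}\min\{\lambda',\lambda_*\}\mathbf 1_S$. Then
$$|W|\le1,\qquad W\ge\tfrac14U_A,\qquad W=\lambda'/\sigma\ \text{ on }I,\qquad W(I)\le\vartheta. \tag{16}$$

**Step 3: simulate one step of $W$.** We claim that for every $t\ge r\tau$ there are a $t$-admissible $\xi$ and a probability measure $q$ with
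$$|\xi|\ge1-C\tau/t,\qquad\xi\ge c(\delta_0+W)*q. \tag{17}$$
With $z=t/(1+t)$ and $y=z^\tau$, put
$$\nu=\sum_{\ell<\tau}a_\ell z^\ell p_\ell,\qquad\Gamma=\sum_{j\ge0}(y\rho/2)^{*j},\qquad\bar p=\frac1\tau\sum_{u<\tau}z^up_u.$$
Every order contributing to $\lambda'$ is below $r\tau\le t$, so it has $z^\ell\ge1/e$. Also $a_\ell\le C\tau^{-1-\alpha}$ for $\ell\ge\tau$. Hence $\lambda'\le C(\nu+\tau^{-\alpha}\Gamma*\bar p)$. We can therefore write
$$W=W_1+W_2,\qquad 0\le W_1\le s\nu,\qquad 0\le W_2\le C\,\Gamma*\bar p,\qquad s=C\tau^\alpha.$$

For the first part, write $\exp_*$ for the convolution exponential and set
$$\xi_1=\exp\Big(-s\sum_{\ell<\tau}a_\ell\Big)\exp_*(s\nu).$$
This is a mixture of convolutions of the measures $z^\ell p_\ell$, so it is admissible. Since $\sum_{\ell<\tau}\ell a_\ell\le C\tau^{1-\alpha}$,
$$|\xi_1|=\exp\Big(-s\sum_{\ell<\tau}a_\ell(1-z^\ell)\Big)\ge e^{-C\tau/t}.$$
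It factors as $\exp_*(W_1)$ convolved with a measure of mass $|\xi_1|e^{-|W_1|}\ge c$. Thus $\xi_1\ge c(\delta_0+W_1)*q_1$ for a probability measure $q_1$.

For the second part, admissibility of $yp_\tau$ gives
$$(y\beta/2)*G_t\le(\delta_0-y\rho/2)*G_t.$$
Convolving with $\Gamma$ shows that $(y\beta/2)*\Gamma$ is admissible. Its mass is $y/(2-y)\ge1-2\tau/t$. Consequently
$$\xi_2=(y\beta/2)*\Gamma*\tfrac12(\delta_0+\bar p)$$
is admissible and has mass at least $1-3\tau/t$. Since $\Gamma\ge\delta_0$ and $y\ge1/e$, we have $\xi_2\ge c(\delta_0+W_2)*\beta$.

The measures $\xi=\xi_1*\xi_2$ and $q=q_1*\beta$ satisfy Equation (17).

**Step 4: show that the walk escapes.** By Equations (16) and (17), $\xi$ is the sum of $c'U_A*q$ and a measure of mass at most $1-c'$, for a constant $c'>0$. Expand $\xi^{*J}$ with $J=\lceil Cr\rceil$. For large $C$, the terms with fewer than $r$ factors $U_A*q$ have total mass at most $1/16$. Equation (15) then gives $Q_{2n}(\xi^{*J})\le1/4$.

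Put $t_0=C_2r\tau$. Choose $C_2\ge4$ so large that $J\cdot C\tau/t_0\le1/4$, with $C$ from Equation (17). For $t\ge t_0$, the measure $G_t-\xi^{*J}*G_t$ is nonnegative and has mass at most $1/4$. Therefore
$$Q_{2n}(G_t)\le1/2\qquad(t\ge t_0).$$

**Step 5: sum the contributions.** Lemma 7 at $t=t_0$, with Equations (16) and (17), gives
$$\sum_{m\in I}\frac{\lambda'_m}{D_\lambda(m)}\le C\sigma nt_0^\alpha\Big(\frac1r+\vartheta\Big)\le Cnr^\alpha\vartheta.$$

To treat $\lambda''$, fix $i\ge0$ and put $L=2^i\tau$, $t=2^{3i/2}t_0$, and $z=t/(1+t)$. Define
$$W^{(i)}=L^\alpha\sum_{L\le\ell<2L}a_\ell p''_\ell,\qquad\xi^{(i)}=\frac12\delta_0+\frac1{2L}\sum_{L\le\ell<2L}z^\ell p_\ell.$$
The measure $\xi^{(i)}$ is $t$-admissible and dominates $c(\delta_0+W^{(i)})$. Its mass is at least $1-L/t$, where $L/t=2^{-i/2}/(C_2r)\le1/4$. Equation (14) gives $W^{(i)}(I)\le C2^{-i/2}\vartheta$. By Lemma 7,
$$L^{-\alpha}\sum_{m\in I}\frac{W^{(i)}(m)}{D_\lambda(m)}\le Cn(t/L)^\alpha2^{-i/2}\vartheta\le Cnr^\alpha\vartheta\,2^{-i(1-\alpha)/2}.$$
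These bounds are summable because $\alpha<1$, and the left sides sum to $\sum_{m\in I}\lambda''_m/D_\lambda(m)$. This proves Equation (13). □

Proposition 1 now gives the lower bound in Equation (3).

### B.3 The upper bound

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, with $\|f\|_{\mathcal H}^2=\sum|\widehat f(m)|^2/\lambda_m$. The next lemma is the standard doubling argument [12].

**Lemma 10 (Error doubling)** *Suppose $\lambda_m>0$ on $S$, and $\|g\|_2^2\le\gamma\|g\|_{\mathcal H}^2$ for all $g\in\mathcal H$ vanishing on $X$. Then minimum-norm interpolation has relative error at most $\gamma/\min_S\lambda$ on targets with spectrum in $S$.*

*Proof* The residual $g=f-\mathcal Rf$ vanishes on $X$ and is $\mathcal H$-orthogonal to $\mathcal Rf$. Hence
$$\|g\|_2^2\le\gamma\langle f,g\rangle_{\mathcal H}\le\gamma\|f\|_2\|g\|_2/\min_S\lambda.\qquad\square$$

*Proof of the upper bound in Theorem 2* Take $\mu=U_S$, so that $\lambda_m\ge a_1/|S|$ on $S$. Let $\sigma_j$ be the mass of $\lambda$ outside its $j$ largest atoms.

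Theorem 1 of [11] provides an absolute integer $c_0$ with the following property. For a separable reproducing kernel Hilbert space of finite trace, the infimum of the squared worst-case $L^2$ error on its unit ball, over linear methods using $c_0j$ samples, is at most $\sigma_j/j$.

For $n\ge c_0$, take $j=\lfloor n/c_0\rfloor$. Lemma 9 gives $\sigma_j\le CT_j(S)^{-\alpha}$, and Lemma 8 gives $T_n(S)\le CT_j(S)$. A linear method returns zero on a function that vanishes at its sample points. Some set of at most $n$ points therefore satisfies the hypothesis of Lemma 10 with $\gamma\le C/(nT_n(S)^\alpha)$. The interpolation error is at most $C|S|/(nT_n(S)^\alpha)$.

The zero predictor always has error one. This also covers $n<c_0$, where $T_n(S)$ is bounded by Equation (10). □

## Appendix C ReLU profiles, bands, and the endpoint

### C.1 Coefficients of ReLU profiles

Let $\chi_0(u)=1/2+\arcsin(u)/\pi$ and $\chi_1(u)=1/\pi+\int_0^u\chi_0$. Both have nonnegative Taylor coefficients. With bias scale $b\ge0$, the profile with $j+1$ layers satisfies [6]
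$$\Psi_0(u)=u+b^2,\qquad\Psi_j=\chi_1^{\circ j}+\Psi_{j-1}\cdot\big(\chi_0\circ\chi_1^{\circ(j-1)}\big)+b^2.$$
Chen and Xu [6] prove that its coefficients are $O(\ell^{-3/2})$ for each $j\ge1$.

For the lower bound, note that $\Psi_1=\Psi_R+b^2(1+\chi_0)$. The even coefficients of $\Psi_R$ and the odd coefficients of $\chi_0$ are positive and have order $\ell^{-3/2}$. This settles $j=1$ with $b>0$. The series $\chi_0\circ\chi_1$ has positive constant and linear terms, so $\Psi_2$ dominates $c(1+u)\Psi_R$ coefficientwise for every $b$. Finally, $\Psi_j$ dominates $\Psi_{j-1}/2$. Assumption 1 follows in all the stated cases.

### C.2 Band-limited targets

In this subsection, constants may also depend on $d$.

**Lemma 11 (Dense subsets of a cube)** *Fix $\gamma>0$. Let $A$ be a target set in $[-K,K]^d$ with $|A|\ge\gamma(2K+1)^d$. If $K\ge K_0(d,\gamma)$ and $n\ge K^d$, then $T_n(A)\le C_\gamma(n/K^d)^{2/d}$.*

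*Proof* At least a fraction $\gamma/2$ of the first-coordinate values have slices of density at least $\gamma/2$. Repeat this observation within the slices. With $b=\lceil\gamma2^{-d}(2K+1)\rceil$, we obtain a subset $A_0$ of size $b^d$ in which each occurring coordinate prefix of length less than $d$ has exactly $b$ extensions. Choose $K_0$ so that $b\ge2$.

Take $j$ independent uniform points of $A_0$. Conditional on all their first $i-1$ coordinates, their $i$th coordinates are independent and uniform on sets of size $b$. Applying Equation (9) one coordinate at a time gives $\|U_{A_0}^{*j}\|_\infty\le(C/(b\sqrt j))^d$. Thus $Q_n(U_{A_0}^{*j})\le1/4$ for some $j\le C_\gamma(n/K^d)^{2/d}$.

Since $U_A\ge c_\gamma U_{A_0}$, a walk of $C_\gamma j$ steps contains $j$ factors $U_{A_0}$ with probability at least $3/4$. Its law therefore has $Q_n\le1/2$. □

*Proof of Theorem 3* Put $S=S_K$ and $k=|S|$. Since $\mathcal E_n$ is nonincreasing in $n$, it suffices to prove the lower bound for $n\ge k$. Under Assumption 1, it follows from Theorem 2 and Lemma 11.

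**Lower bound for $\Psi_R$.** By Equation (5), $\lambda=\mu+\lambda^e$, where $\lambda^e$ is the spectrum of $\Psi_e$ with step law $\mu*\mu$. Put
$$\gamma=2^{-d}/24,\qquad S_e=\{m\in S:\lambda^e_m\ge\mu(m)\}.$$
We may assume $\lambda>0$ on $S$. On $S_e$ we have $\varepsilon_m\ge D_{\lambda^e}(m)/(2\lambda^e_m)$. If $|S_e|\ge\gamma k$, the result follows from Equation (4) for $\Psi_e$ and $S_e$, Lemma 11, and Proposition 1.

Suppose instead that $|S_e|<\gamma k$. Let $I$ consist of $\lceil\gamma k\rceil$ modes of $S\setminus S_e$ with the smallest values of $\mu$. Put
$$\mu_*=\max_I\mu>0,\qquad A=\{m\in S\setminus S_e:\mu(m)\ge\mu_*\},\qquad\sigma=|A|\mu_*\le1.$$
Then $A$ is symmetric, $|S\setminus A|<2\gamma k$, and $\mu\ge\sigma U_A$.

For $K\ge2$, each $m\in S$ has at least $(K+1)^d-2\ge8\gamma k$ ordered representations as a sum of two elements of $S$. At most $4\gamma k$ of them use an element outside $A$. Hence
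$$U_A*U_A\ge4\gamma U_S. \tag{18}$$

Let $r=T_{2n}(A)$ and $L=\lceil Cr/\sigma\rceil$. For large $C$, the binomial expansion gives $p_L\ge\frac12U_A^{*(r+1)}*q$ with a symmetric probability measure $q$. Set
$$\bar p=\frac1L\sum_{0\le j<L}p_{2j},\qquad p=U_A^{*r}*q*\bar p.$$
The law $p$ is symmetric and has $Q_{2n}(p)\le1/2$. By Equation (18),
$$\gamma\,U_S*p*p\le p_{2L}*\bar p*\bar p\le\frac1L\sum_{L\le j<3L}p_{2j}\le C\sqrt L\,\lambda.$$
Only even orders are used in the last inequality.

On $I$ we have $\lambda_m\le2\mu_*\le4\sigma/k$. Lemma 6 now gives
$$\sum_{m\in I}\frac1{\varepsilon_m}\le4\sigma\sum_{m\in S}\frac{U_S(m)}{D_\lambda(m)}\le Cn\sigma\sqrt L\le Cn\sqrt r.$$
Lemma 11 gives $r\le C(n/k)^{2/d}$. Some $m\in I$ therefore has $\varepsilon_m\ge c(k/n)^{1+1/d}$, and Proposition 1 applies.

**Upper bound.** The walk of $B_0$ generates $\mathbb Z^d$. It is aperiodic because $e_1+e_1-2e_1=0$. The local central limit theorem [15, Theorem 2.1.1] states that $\ell^{d/2}p_\ell(m)-g(m/\sqrt\ell)\to0$ uniformly in $m$, for a nondegenerate Gaussian density $g$. Thus $\|p_\ell\|_\infty\le C\ell^{-d/2}$, and $p_\ell(m)\ge c\ell^{-d/2}$ for $m\ne0$ and $\ell\ge C|m|^2$.

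A path to $m$ travels at least $|m|/2$ in one of its two halves. Hoeffding's inequality for that half and the uniform bound for the other give $p_\ell(m)\le C\ell^{-d/2}e^{-c|m|^2/\ell}$. Summing over $\ell$, with even orders sufficient for the lower estimate, yields
$$\lambda_m\asymp|m|^{-d-2\alpha}\qquad(m\ne0).$$

On the grid with $N\ge4K$, every $m\in S$ therefore has $\varepsilon_m\le C(K/N)^{d+2\alpha}$. The interpolant of $\varphi_m$ is
$$\frac{\sum_j\lambda_{m+Nj}\varphi_{m+Nj}}{\sum_j\lambda_{m+Nj}},$$
so its error is at most $2\varepsilon_m$. Distinct target modes lie in distinct residue classes, and their errors are orthogonal. For general $n$, take $N=\lfloor n^{1/d}\rfloor$, and use the zero predictor if $N<4K$. □

### C.3 Counting recovered modes

*Proof of Corollary 4* Let $S$ be the set of modes being counted, and assume it is nonempty. It is symmetric by conjugation. Proposition 1 gives $\varepsilon_m\le2\epsilon\le1$ on $S$, so Equation (6) gives $|S|\le2n$. Equations (4) and (10) imply
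$$2\epsilon\ge c(|S|/n)^{1+2\alpha}.$$
For $\Psi_R$, a mode outside $\operatorname{supp}\mu$ has $\lambda_m=\lambda^e_m$ and $D_\lambda(m)\ge D_{\lambda^e}(m)$. The same argument applies with $\Psi_e$ and the step law $\mu*\mu$. □

### C.4 Smoother profiles

*Proof of Proposition 5* Put $S_0=S\cup\{0\}$. Its characters are linearly independent, so some set $X$ of $|S|+1$ points determines every function in their span. Let $\mu=(1-\eta)\delta_0+\eta U_S$ with $0<\eta\le1/2$.

Leaving $S_0$ requires at least two nonzero steps, while one such step reaches any given $m\in S$. Hence
$$\lambda(S_0^c)\le\sum_\ell a_\ell\min\{1,(\ell\eta)^2\},\qquad\min_S\lambda\ge\frac\eta{|S|}\sum_{\ell\ge1}\ell a_\ell(1-\eta)^{\ell-1}.$$
If $0<\sum\ell a_\ell<\infty$, dominated convergence shows that the first bound is $o(\eta)$, while the second has order $\eta$. If $a_\ell\asymp(1+\ell)^{-2}$, the first is $O(\eta)$ and the second has order $\eta\log(1/\eta)$. In both cases $\lambda(S_0^c)/\min_S\lambda\to0$.

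Let $g\in\mathcal H$ vanish on $X$, and write $g=g_0+g_1$ with spectra in $S_0$ and $S_0^c$. Cauchy–Schwarz gives $\|g_1\|_\infty^2\le\lambda(S_0^c)\|g\|_{\mathcal H}^2$. Since $g_0=-g_1$ on $X$, we have $\|g_0\|_2\le C_X\|g_1\|_\infty$, with $C_X$ independent of $\eta$. Lemma 10 bounds the interpolation error by $(1+C_X)^2\lambda(S_0^c)/\min_S\lambda$, which tends to zero. □

## References

[1] Tancik, M., et al.: Fourier features let networks learn high frequency functions in low dimensional domains. In: Advances in Neural Information Processing Systems, vol. 33, pp. 7537–7547 (2020)

[2] Zhang, B., Jiang, W.: Exact spectral allocation in Fourier-feature neural tangent kernels. Research Square preprint (2026). https://doi.org/10.21203/rs.3.rs-11338822/v1

[3] Yüce, G., Ortiz-Jiménez, G., Besbinar, B., Frossard, P.: A structured dictionary perspective on implicit neural representations. In: Proceedings of the IEEE/CVF Conference on Computer Vision and Pattern Recognition, pp. 19228–19238 (2022)

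[4] Lin, G., et al.: On optimal sampling for learning SDF using MLPs equipped with positional encoding. arXiv:2401.01391 (2024)

[5] Najaf, M., Ongie, G.: Towards a sampling theory for implicit neural representations. arXiv:2405.18410 (2024)

[6] Chen, L., Xu, S.: Deep neural tangent kernel and Laplace kernel have the same RKHS. In: International Conference on Learning Representations (2021). arXiv:2009.10683

[7] Schaback, R., Wendland, H.: Inverse and saturation theorems for radial basis function interpolation. Mathematics of Computation **71**, 669–681 (2002)

[8] Vybíral, J.: A variant of Schur's product theorem and its applications. Advances in Mathematics **368**, 107140 (2020)

[9] Hinrichs, A., Krieg, D., Novak, E., Vybíral, J.: Lower bounds for integration and recovery in $L_2$. Journal of Complexity **72**, 101662 (2022)

[10] Krieg, D., Vybíral, J.: New lower bounds for the integration of periodic functions. Journal of Fourier Analysis and Applications **29** (2023). arXiv:2302.02639

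[11] Dolbeault, M., Krieg, D., Ullrich, M.: A sharp upper bound for sampling numbers in $L_2$. Applied and Computational Harmonic Analysis **63**, 113–134 (2023). arXiv:2204.12621

[12] Schaback, R.: Improved error bounds for scattered data interpolation by radial basis functions. Mathematics of Computation **68**, 201–216 (1999)

[13] Kesten, H.: A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions. Mathematica Scandinavica **25**, 133–144 (1969)

[14] Stein, E.M.: On the maximal ergodic theorem. Proceedings of the National Academy of Sciences **47**, 1894–1897 (1961)

[15] Lawler, G.F., Limic, V.: Random Walk: A Modern Introduction. Cambridge University Press, Cambridge (2010)
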